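\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\problembox}[3]{\begin{center}\fbox{\begin{minipage}{0.62\textwidth}\small
\textbf{#1} $\max #2$\\ \textbf{subject to:}\\ #3\end{minipage}}\end{center}}

\begin{document}

\title{Group Fairness in Non-monotone Submodular Maximization via Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group Fairness via Covering}
\institute{}
\maketitle

\begin{abstract}
Many selection tasks ask for a set of high submodular value in which every group of items is represented in proportion to its size. Yuan and Tang showed that a $\gamma$-approximation for non-monotone submodular maximization over a matroid yields a $\gamma/2$- or $\gamma/3$-approximation for this problem, depending on the required proportion. Their proof and its later refinement add random items to a relaxed solution and bound the loss with a sampling lemma. We give a simpler proof. The relaxed solution is an intersection of two fair sets or a union of three, so subadditivity gives the two ratios at once. The reduction is deterministic and relies on no outside lemma. The same argument handles a global size constraint, apart from one boundary case in which we show that the original claim is false.
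\end{abstract}

\section{Introduction}
Submodular functions model diminishing returns, and they serve as objectives in tasks such as data summarization \cite{mirzasoleiman} and committee selection \cite{celis}. When the items belong to demographic groups, a set of high value may represent some groups poorly. One remedy is to prescribe how many items each group contributes.

Yuan and Tang \cite{yuan} studied a proportional form of this remedy. Given groups $V_1,\dots,V_m$, a set is \emph{$(\alpha,\beta)$-fair} if it has between $\lfloor\alpha|V_i|\rfloor$ and $\lfloor\beta|V_i|\rfloor$ items in each $V_i$. Their main result converts any $\gamma$-approximation for non-monotone submodular maximization over a matroid into an approximation over fair sets. The ratio is $\gamma/2$ for $\alpha\le1/2$ and $\gamma/3$ for $\alpha>1/2$. In this note we show that the numbers $2$ and $3$ simply count the sets in a cover.

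\subsection{Our Contributions}
\begin{itemize}
\item We derive both ratios from one short covering lemma (Theorems~\ref{thm:low} and~\ref{thm:high}). This removes the sampling lemma and all estimates of inclusion probabilities from the proof. After one call to the matroid algorithm, the reduction just compares two or three sets. Averaging the same inequality gives the guarantees for the randomized algorithms of \cite{yuan}.
\item The lemma applies unchanged under a global size constraint (Theorems~\ref{thm:lowc} and~\ref{thm:highc}). In this extension we exclude one case, namely $1/2<\alpha<\beta=1$ with a group of size one. Theorem~4 of \cite{yuan} is stated without this exception, but we show that it is unavoidable (Proposition~\ref{prop:hard}).
\end{itemize}

\subsection{Additional Related Works}
El Halabi et al.\ \cite{halabi20} padded a relaxed solution with random items and bounded the loss by the sampling lemma of Buchbinder et al.\ \cite[Lemma 2.2]{buchbinder}. Yuan and Tang \cite{yuan} combined this method with complementation. We take our relaxations and the use of complements from \cite{halabi20,yuan}. Later, El Halabi et al.\ \cite{halabi24} used the same sampling lemma to obtain finer, instance-dependent ratios for arbitrary group bounds, which we do not pursue. They also noted that $\gamma/2$ holds for every $\alpha$ when the bounds are exactly proportional (see Remark~\ref{rem:two}).

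The closest earlier argument completes a solution in two disjoint ways and keeps the better result. Lee et al.\ \cite{lee} used it for matroids with two disjoint bases, and Tang and Yuan \cite[Sect.~3.1]{tang} used it for group equality constraints. Our case $\alpha\le1/2$ amounts to this idea. For $\alpha>1/2$, two disjoint completions need not exist, even for the complemented problem. Our observation is that covers can replace them in both cases. Bounding the value of a set by the values of a few feasible pieces is itself a standard use of subadditivity.

\section{Preliminaries and Problem Statement}
A function $h:2^V\to\mathbb{R}_+$ on a finite set $V$ is \emph{submodular} if $h(X)+h(Y)\ge h(X\cup Y)+h(X\cap Y)$ for all $X,Y\subseteq V$. Dropping the last term, which is non-negative, shows that $h$ is \emph{subadditive}:
\begin{equation}\label{eq:sub}
h(X)+h(Y)\ge h(X\cup Y).
\end{equation}
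Our objective is a submodular function $f:2^V\to\mathbb{R}_+$, given by a value oracle. Put $g(S)=f(V\setminus S)$. Complementation exchanges unions and intersections, so $g$ is also non-negative and submodular.

The non-empty groups $V_1,\dots,V_m$ partition $V$. Given $0\le\alpha\le\beta\le1$, write $n_i=|V_i|$, $\ell_i=\lfloor\alpha n_i\rfloor$ and $u_i=\lfloor\beta n_i\rfloor$. We study the following problem.

\problembox{P.0}{f(S)}{$\ell_i\le|S\cap V_i|\le u_i$ for all $i\in[m]$.}

Let $OPT$ be an optimal solution. As in \cite{yuan}, we are given an algorithm $\mathcal{A}$ that takes a non-negative submodular function and a matroid, and returns an independent set whose expected value is at least $\gamma$ times the maximum. Upper bounds on the numbers $|S\cap V_i|$ define a partition matroid, so $\mathcal{A}$ applies to them.

\section{Group Fairness via Covering}
\paragraph{Warm-up: Covering a Set by Its Trims}
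Fix integer \emph{caps} $q_1,\dots,q_m\ge0$. A \emph{trim} of $X\subseteq V$ is a subset $T\subseteq X$ with
\[
|T\cap V_i|=\min\{|X\cap V_i|,\,q_i\}\quad\text{for all }i\in[m].
\]

\begin{lemma}\label{lem:cover}
Let $k$ be a positive integer with $n_i\le kq_i$ for all $i$. Then every $X\subseteq V$ is a union of $k$ trims $T_1,\dots,T_k$, and every non-negative submodular $h$ satisfies
\[
h(T_1)+\dots+h(T_k)\ge h(X).
\]
\end{lemma}
\emph{Proof:} For each $i$, list the items of $X\cap V_i$ and let $t_i=\min\{|X\cap V_i|,q_i\}$. Reading the list cyclically, give the first $t_i$ items to $T_1$, the next $t_i$ to $T_2$, and so on. Every item is reached, because $kt_i\ge|X\cap V_i|$. Now apply (\ref{eq:sub}). $\Box$

\medskip
Each algorithm below uses the best of these $k$ trims. Its \emph{random variant} uses one uniformly random trim $T$ instead, and has the same guarantee in expectation. Indeed, if the lists are shuffled uniformly and independently, then each $T_j$ is distributed as $T$, so $k\,\mathbb{E}[h(T)]\ge h(X)$. The random variants of our four algorithms are exactly Algorithms 1--4 of \cite{yuan}, run for $\alpha>1/2$ after the deletion of unusable groups that the proofs in \cite{yuan} also assume.

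\subsection{The case when $\alpha\le1/2$}
We drop the lower bounds and then restore them by trimming the set of \emph{unselected} items. The relaxation is as follows.

\problembox{P.1}{f(S)}{$|S\cap V_i|\le u_i$ for all $i\in[m]$.}

\begin{algorithm}[H]
\caption{Solving \textbf{P.0} for $\alpha\le1/2$}\label{alg:low}
\begin{algorithmic}[1]
\STATE Let $A$ be the output of $\mathcal{A}$ on \textbf{P.1}
\STATE Cover $V\setminus A$ by two trims $T_1,T_2$ with caps $q_i=n_i-\ell_i$
\RETURN the set $S\in\{V\setminus T_1,V\setminus T_2\}$ with the larger value of $f$
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:cover} provides the cover, because $\ell_i\le n_i/2$ gives $n_i\le2q_i$. The output is fair, because every trim $T$ of $V\setminus A$ satisfies
\begin{equation}\label{eq:count}
|V_i\setminus T|=\max\{|A\cap V_i|,\,\ell_i\}\in[\ell_i,u_i].
\end{equation}

\subsubsection{Performance Analysis}
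By Lemma~\ref{lem:cover} with $h=g$,
\[
2f(S)\ge g(T_1)+g(T_2)\ge g(V\setminus A)=f(A).
\]
Since $OPT$ is feasible for \textbf{P.1}, we have $\mathbb{E}[f(A)]\ge\gamma f(OPT)$. This proves the first half of the main result.

\begin{theorem}\label{thm:low}
For $\alpha\le1/2$, Algorithm~\ref{alg:low} and its random variant each return a feasible solution $S$ of \textbf{P.0} with $\mathbb{E}[f(S)]\ge\frac{\gamma}{2}f(OPT)$.
\end{theorem}

\subsection{The case when $\alpha>1/2$}
A fair set avoids every group with $u_i=0$. We delete these groups, restrict $f$ to the remaining set $V$, and define $g$ relative to that set. This time we drop the upper bounds of \textbf{P.0} and restore them by trimming the set of \emph{selected} items. Written in terms of the unselected items, the relaxation is again a matroid problem.

\problembox{P.2}{g(S)}{$|S\cap V_i|\le n_i-\ell_i$ for all $i\in[m]$.}

\begin{algorithm}[H]
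\caption{Solving \textbf{P.0} for $\alpha>1/2$}\label{alg:high}
\begin{algorithmic}[1]
\STATE Delete the groups with $u_i=0$, and let $A$ be the output of $\mathcal{A}$ on \textbf{P.2}
\STATE Cover $V\setminus A$ by three trims $T_1,T_2,T_3$ with caps $q_i=u_i$
\RETURN the set $S\in\{T_1,T_2,T_3\}$ with the largest value of $f$
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:cover} provides the cover, because $u_i+1>\beta n_i>n_i/2$ and $u_i\ge1$ give
\begin{equation}\label{eq:three}
n_i\le2u_i+1\le3u_i.
\end{equation}
The set $V\setminus A$ has at least $\ell_i$ items in each group $V_i$, so all its trims are fair.

\subsubsection{Performance Analysis}
By Lemma~\ref{lem:cover} with $h=f$,
\[
3f(S)\ge f(T_1)+f(T_2)+f(T_3)\ge f(V\setminus A)=g(A).
\]
Since $V\setminus OPT$ is feasible for \textbf{P.2}, we have $\mathbb{E}[g(A)]\ge\gamma f(OPT)$. This completes the proof of the main result.

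\begin{theorem}\label{thm:high}
For $\alpha>1/2$, Algorithm~\ref{alg:high} and its random variant each return a feasible solution $S$ of \textbf{P.0} with $\mathbb{E}[f(S)]\ge\frac{\gamma}{3}f(OPT)$.
\end{theorem}

The algorithm of \cite{feldman} has $\gamma=1/e-o(1)$ and gives the constants stated in \cite{yuan}. If $\mathcal{A}$ is deterministic, then so are Algorithms~\ref{alg:low} and~\ref{alg:high}. The recent preprint \cite{chen} supplies such an $\mathcal{A}$ with $\gamma=0.401$ and polynomially many oracle queries.

\begin{remark}\label{rem:two}
By (\ref{eq:three}), two trims suffice unless $n_i=2u_i+1$ for some $i$. That equality forces $u_i<\alpha n_i$ and $\beta<(u_i+1)/(2u_i+1)\le2/3$. Hence the ratio improves to $\gamma/2$ if every $\alpha n_i$ is an integer, as noted in \cite{halabi24}, or if $\beta\ge2/3$.
\end{remark}

\section{Extension: Adding a Global Cardinality Constraint}
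We now also limit the total number of selected items to $c$. We assume $\sum_i\ell_i\le c$, since otherwise no set is feasible. In this section $OPT$ is an optimal solution of the following problem.

\problembox{P.A}{f(S)}{$\ell_i\le|S\cap V_i|\le u_i$ for all $i\in[m]$, and $|S|\le c$.}

\subsection{The case when $\alpha\le1/2$}
We run Algorithm~\ref{alg:low} with \textbf{P.1} replaced by the relaxation of \cite{halabi20}, which reserves room for the missing items.

\problembox{P.B}{f(S)}{$|S\cap V_i|\le u_i$ for all $i\in[m]$,\\
$w(S):=\sum_i\max\{|S\cap V_i|,\ell_i\}\le c$.}

The next fact is Lemma 4.1 of \cite{halabi20}. We include a proof for completeness.

\begin{lemma}
The feasible sets of \textbf{P.B} are the independent sets of a matroid.
\end{lemma}
\emph{Proof:} The family contains $\emptyset$ and is closed under taking subsets. Let $X,Y$ be feasible with $|X|<|Y|$, and put $x_i=|X\cap V_i|$ and $y_i=|Y\cap V_i|$. Some group has $x_i<y_i$, and adding to $X$ an item of $Y\setminus X$ from any such group respects the upper bounds. If one such group has $x_i<\ell_i$, its item leaves $w(X)$ unchanged. Otherwise $\max\{\ell_i-x_i,0\}\le\max\{\ell_i-y_i,0\}$ for all $i$. Then
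\[
w(X)=|X|+\sum_i\max\{\ell_i-x_i,0\}\le w(Y)-1\le c-1,
\]
so there is room for any such item. $\Box$

\medskip
By (\ref{eq:count}), the output is fair and has size $w(A)\le c$. The set $OPT$ is feasible for \textbf{P.B}, because $w(OPT)=|OPT|$. The analysis of Theorem~\ref{thm:low} therefore applies as it stands.

\begin{theorem}\label{thm:lowc}
For $\alpha\le1/2$, this algorithm and its random variant each return a feasible solution $S$ of \textbf{P.A} with $\mathbb{E}[f(S)]\ge\frac{\gamma}{2}f(OPT)$.
\end{theorem}

\subsection{The case when $\alpha>1/2$}
Call an instance \emph{exceptional} if $1/2<\alpha<\beta=1$ and some group has size one. On all other instances with $\alpha>1/2$, we run Algorithm~\ref{alg:high} with caps $q_i=\ell_i$.

Every group that survives the deletion has $\ell_i\ge1$. For $n_i\ge2$ this follows from $\alpha>1/2$, and a surviving group of size one forces $\beta=1$ and hence $\alpha=1$. As in (\ref{eq:three}), we get $n_i\le2\ell_i+1\le3\ell_i$, so the cover exists. Each trim has exactly $\ell_i$ items in $V_i$, so it is fair and has size $\sum_i\ell_i\le c$. The set $V\setminus OPT$ is still feasible for \textbf{P.2}, and the analysis of Theorem~\ref{thm:high} gives the following.

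\begin{theorem}\label{thm:highc}
On non-exceptional instances with $\alpha>1/2$, this algorithm and its random variant each return a feasible solution $S$ of \textbf{P.A} with $\mathbb{E}[f(S)]\ge\frac{\gamma}{3}f(OPT)$.
\end{theorem}

The proof of Theorem~4 in \cite{yuan} treats groups of size one as unusable whenever $\alpha<1$, but they can be used when $\beta=1$. The theorem fails in that case. For example, take $|V|=c=1$, $f(S)=|S|$, $\alpha=3/4$ and $\beta=1$. Algorithm~4 of \cite{yuan} returns $\emptyset$, while the optimal value is $1$.

No other efficient algorithm can repair this. To show it we use a lower bound of Vondr\'ak, which plays no part in Theorems~\ref{thm:low}--\ref{thm:highc}. Fix an integer $t\ge2$ and a constant $\rho'>1/t$. Let $V$ consist of disjoint sets $P,Q$ of size $tN$ each, where $N$ grows, and let
\[
\mathcal{B}=\{S\subseteq V:\ |S\cap P|=N,\ |S\cap Q|=(t-1)N\}.
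\]
Then every $\rho'$-approximation, even a randomized one, for maximizing a non-negative submodular function over $\mathcal{B}$ needs exponentially many value queries \cite[Theorem 1.8, as applied in Sect.~2]{vondrak}.

\begin{proposition}\label{prop:hard}
No algorithm with polynomially many value queries achieves a constant ratio $\rho>0$ on all exceptional instances of \textbf{P.A}.
\end{proposition}
\emph{Proof:} Suppose one does, and fix an integer $t>4/\rho$. Make $Q$ one group and each item of $P$ a group of its own, and set $\alpha=1-1/t$, $\beta=1$ and $c=tN$. This instance is exceptional, and every member of $\mathcal{B}$ is feasible for it. The algorithm's output $S$ has $|S\cap Q|\ge(t-1)N$ and hence $|S\cap P|\le N$.

Apply Lemma~\ref{lem:cover} twice, with $k=2$ and the two groups $(P,Q)$. With caps $(tN,(t-1)N)$ we find a trim $S'$ of $S$ with $f(S')\ge f(S)/2$. With caps $((t-1)N,tN)$ we find a trim $T$ of $V\setminus S'$ with $g(T)\ge f(S')/2$. Then $V\setminus T\in\mathcal{B}$ and $f(V\setminus T)\ge f(S)/4$. We have achieved the ratio $\rho/4>1/t$ over $\mathcal{B}$ with polynomially many queries, a contradiction. $\Box$

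\section{Conclusion}
The ratios $\gamma/2$ and $\gamma/3$ for $(\alpha,\beta)$-fair submodular maximization follow from covering one set by two or three of its trims. Once the relaxation is solved, the proof uses only the subadditivity of $f$ and $g$. The third trim is needed only when a group of odd size has its upper bound rounded to just below half of that size. It would be interesting to find an equally simple reduction that attains $\gamma/2$ in this case too.

\end{document}
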